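# "Who Are Your Friends Now?" — Noise Can Keep a Perfect Network Perfect under Repeated Refinement on a Ring

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neighborhood refinement links two users when their friend lists overlap enough. Wong and Marbach showed that one such step turns noisy lists on a ring into a "perfect" network. We ask what happens when users keep applying the step, with a fixed threshold $k$, to the network it has produced. We consider $2n+1$ equally social users, lists of size of order $\lambda=n^{\gamma+o(1)}$ with $0<\gamma<1$, and resolution $\Theta(\lambda)$. A noise-free perfect network survives for only one value of $k$. We prove that the noisy one stays perfect forever throughout a window of thresholds of width $\Theta(\lambda^{1/4}\sqrt{\log\lambda})$, and we find the sharp constant. This window is the middle one of five phases: complete network, echo chambers, permanent perfection, rare surviving cliques, and empty network. The proof solves the dynamics by showing that each round is governed by squaring a monotone circle map.**

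## I. Introduction

Users of a peer-to-peer or social network can find similar peers by comparing friend lists. Wong and Marbach [1] analyzed this idea for users whose interests lie on a ring. They showed that if two users connect whenever their noisy initial lists have a large overlap, then each user finds almost all peers within a target distance $\Delta$, and almost no others. They call this *perfect network formation*.

The output of their mechanism is again a collection of friend lists, and nothing stops the users from comparing these too. *Does a perfect network survive the mechanism that created it?*

A first calculation suggests that it does not. If every user is linked to exactly the peers within distance $R$, then requiring $k$ common friends changes $R$ to $2R+1-k$. Any deviation from $R=k-1$ doubles in each round. One would expect noise to be amplified in the same way.

We show that noise has the opposite effect, because it creates obstacles at which growth and shrinkage both stop. We make three contributions.

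- We solve the repeated mechanism for starting networks that are close to a ring lattice, with a threshold close to the lattice radius (Theorem 2). This result is deterministic.
- For equally social users, polynomially growing lists and $\Delta$ of the order of the list size, we find five long-run phases and all four boundaries between them (Theorem 1).
- In the same setting, we show that outside the stable window perfection is lost after $(\frac34+o(1))\log_2\lambda$ rounds (Theorem 3).

## II. Related Work

Common-neighbor counts in latent space models have mostly been studied as estimators. Besides [1], examples include link prediction [2], recovery of positions or orders on a line [3], [4], and deleting and adding links to recover geometric communities [5]. These works design a procedure that recovers hidden structure and then stops. They do not describe the long-run behavior of one fixed rule.

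The closest work on such behavior begins with Zhang, Wang, Wang and Zhou [6], who iterate a related rule as a heuristic for community detection. Kipouridis and Tsichlas [7] show that rules based on common neighbors can fail to converge. Kipouridis, Spirakis and Tsichlas [8] prove stabilization for rules based on degree-like quantities, and show that general threshold rules are Turing-complete. We know of no earlier determination of the limit, or of a phase boundary, for a common-neighbor rule started from a noisy latent space network.

Several of our ingredients are known. The persistence of fixed points of a circle map over an interval of parameters is the classical phenomenon of mode locking [9]. Adamaszek, Adams and Motta [10] study a "farthest neighbor" map on random points of a circle, which is a relative of our map $g$. Our limiting cliques resemble the communities of clique percolation [11]. The small count fluctuations of a randomly perturbed lattice go back to Gács and Szász [12], and Lemma 5 is a first-order projection argument in the style of Hájek.

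## III. Model and Problem Statement

The discovery step and the first refinement step are those of [1], with equal socialness.

**Neighborhood Discovery:** There are $m=2n+1$ users on a ring, with ring distance $d(u,v)$. User $u$ puts $w\ne u$ on its list $S_u$ with probability
$$p_{uw}=Ce^{-2d(u,w)/\lambda},$$
independently for all ordered pairs. Here $C\in(0,1]$ is fixed, and $\lambda=n^{\gamma+o(1)}$ with $0<\gamma<1$ fixed. We write $A_{uw}=\mathbf 1\{w\in S_u\}$, $p_{uu}=0$ and $q_{uw}=p_{uw}(1-p_{uw})$.

**First Refinement:** Fix an integer resolution $\Delta=\Theta(\lambda)$, and let
$$M(d)=C^2(\lambda/2+d)e^{-2d/\lambda},\qquad k_1=M(\Delta)+O(1).$$
The threshold of [1] has this form. The network $G_1$ links $u$ and $v$ if $K_{uv}=\#(S_u\cap S_v)$ is at least $k_1$.

**Repeated Refinement:** Let $N_u^t$ be the neighborhood of $u$ in $G_t$. For an integer $k$, define
$$v\in N_u^{t+1}\iff \#(N_u^t\cap N_v^t)\ge k .$$
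In every round the rule also applies to $v=u$. Thus a user with a long enough list is its own neighbor, and "clique" includes these self-links.

**Research Questions:** For which $k$ does the network remain perfect? For other $k$, what does it become, and when?

## IV. Main Results

**Definition 1.** *A network is a* $(\Delta,W)$-band *if it links every pair with $d(u,v)\le\Delta-W$ and no pair with $d(u,v)>\Delta+W$. Perfect network formation is* permanent *if, for some $W=o(\Delta)$, all of $G_1,G_2,\dots$ are $(\Delta,W)$-bands with probability tending to one.*

This implies the criterion of [1] simultaneously for all users and all rounds. To state the phase boundaries, let $\mu=-M'(\Delta)=\Theta(1)$ and
$$\sigma^2=\mu^{-2}\sum_w q_{0w}\,p_{\Delta w}^2,\qquad \kappa^2=\mu^{-2}\sum_w q_{0w}\,q_{\Delta w},$$
$$s^2=\sqrt{2/\pi}\,\Big[\sqrt2\,\sigma+2\sqrt{2\sigma^2+\kappa^2}+\sqrt{2\sigma^2+2\kappa^2}-(2+\sqrt2)\kappa\Big].\tag{1}$$
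Both $\sigma$ and $\kappa$ are $\Theta(\sqrt\lambda)$, so $s=\Theta(\lambda^{1/4})$.

**Theorem 1.** *In the model of Section III, fix a real $\theta$ and let*
$$k=\Delta+\big(\tfrac\theta2+o(1)\big)\,s\sqrt{\log\lambda},\qquad \Lambda=\lambda^{(1+\theta^2)/2},\qquad\theta_*=\sqrt{2/\gamma-1}.$$
*Assume $|\theta|\notin\{1,\theta_*\}$, and fix a user $u$ and a small $\eta>0$. With probability tending to one, $G_t$ equals one network $G_\infty$ for all $t\ge2+\log_2m$, and the following holds.*

1. *If $\theta<-\theta_*$, then $G_\infty$ is complete.*
2. *(Echo chambers.) If $-\theta_*<\theta<-1$, then $N_u^\infty$ is a clique whose size lies between $\Lambda\lambda^{-\eta}$ and $\Lambda\lambda^{\eta}$.*
3. *(Permanent perfection.) If $|\theta|<1$, then every $G_t$ is a $(\Delta,\Lambda\lambda^{\eta})$-band. For $\theta\ne0$ the exponent is exact: $|\#N_u^\infty-2\Delta|\ge\Lambda\lambda^{-\eta}$.*
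4. *(Rare cliques.) If $1<\theta<\theta_*$, then $u$ is isolated in $G_\infty$. The links of $G_\infty$ form a union of cliques of size $(1+o(1))\Delta$, which cover a fraction of the users between $\lambda^{1-\eta}/\Lambda$ and $\lambda^{1+\eta}/\Lambda$.*
5. *If $\theta>\theta_*$, then $G_\infty$ is empty.*

Raising $k$ can only remove links, so parts 1 and 5 also cover all thresholds farther from $\Delta$.

As an example, take $\lambda=n^{1/3}$, so that $\theta_*=\sqrt5$. The network stays perfect for $\Theta(n^{1/12}\sqrt{\log n})$ different thresholds. At $\theta=-\sqrt2$, a typical user ends in a clique of $n^{1/2+o(1)}$ members. At $\theta=\sqrt2$, only a fraction $n^{-1/6+o(1)}$ of the users keep any friend.

Theorem 1 rests on a description of the limit that involves no probability. Given a band $G_1$, let $r_u-u$ and $u-\ell_u$ be the numbers of neighbors of $u$ to its right and to its left. On the real circle of length $m$, define the arcs $I_u$ and their *depth* $h$ by
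$$I_u=[\ell_u,b_u],\qquad b_u=r_u-k+1,\qquad h(x)=\#\{u:x\in I_u\}.$$

**Theorem 2.** *Let $W\ge1$, $\Delta$ and $k$ be integers with $20W\le\Delta\le m/100$ and $|k-\Delta|\le W$. Let $G_1$ be any $(\Delta,W)$-band, and let $t\ge2+\log_2m$.*

*(a) If $h\ge k$ everywhere, then $G_t$ is complete.*

*(b) If $h<k$ everywhere, then $G_t$ is empty.*

*(c) Suppose that, for some $D\le m/10$, every arc of length $D$ contains both a point with $h\ge k$ and a point with $h<k$. Then $G_t$ is the union of the cliques*
$$\mathcal C_J=\{u:I_u\cap J\neq\emptyset\},$$
*where $J$ ranges over the connected components of $\{h\ge k\}$. Moreover, each of $G_1,G_2,\dots$ is a $(\Delta,2D+12W)$-band.*

The intuition for Theorem 1 is as follows. Noise moves each endpoint $r_u,\ell_u$ by about $\sqrt\lambda$. The depth, however, only counts endpoints, and this count fluctuates by $s=\Theta(\lambda^{1/4})$ around $2\Delta-k$. A fluctuation that reaches the level $k$ has probability $\lambda^{-\theta^2/2+o(1)}$, and there is about one independent chance per distance $\sqrt\lambda$. Obstacles are therefore about $\Lambda$ apart. The phase boundaries are the points where $\Lambda$ passes $\lambda$ and $n$.

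**Theorem 3.** *In the model of Section III, take $k$ as in Theorem 1 with $|\theta|>1$, and fix $u$ and $\eta>0$. With probability tending to one:*

- *for all $t\le(\frac34-\eta)\log_2\lambda$, the network $G_t$ is a $(\Delta,o(\Delta))$-band;*
- *for all $t\ge(\frac34+\eta)\log_2\lambda$, user $u$ has at least $3\Delta$ neighbors if $\theta<0$, and none if $\theta>0$.*

### A. Comparison with the Noise-Free Network

Suppose $G_1$ links exactly the pairs within distance $\Delta$. Until it vanishes or wraps around the ring, $G_t$ is a ring lattice of radius
$$k-1+2^{t-1}(\Delta+1-k).$$
It therefore survives only for $k=\Delta+1$. The imperfect network produced by noisy discovery tolerates an error of $(\frac12-\varepsilon)s\sqrt{\log\lambda}$ in $k$ forever, for any fixed $\varepsilon>0$.

### B. Scope

Theorems 1 and 3 use equal socialness and evenly spaced users. Theorem 2 applies to any band that meets its hypotheses, however it was formed. We do not describe the phases at the boundary values $|\theta|=1$ and $|\theta|=\theta_*$.

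## V. Solving the Dynamics

This section proves Theorem 2. We lift the ring to $\mathbb Z$, so that all objects become periodic. While all links are shorter than $m/4$, refinement commutes with lifting, because all common neighbors of two users then belong to their nearest pair of lifts. We check this condition where it is needed. Note also that refinement is monotone in the network.

**Lemma 1.** *$G_2$ links $u$ and $v$ if and only if $I_u\cap I_v\ne\emptyset$.*

*Proof.* We have $|\ell_u-u+\Delta|\le W$ and $|r_u-u-\Delta|\le W$, so $|b_u-u|\le3W$. Let $d=v-u\ge0$. Then $\ell_u\le b_v$, so the intervals meet if and only if $r_u-\ell_v+1\ge k$.

If $d<2W$, the overlap is at least $2\Delta-4W\ge k$ and the intervals meet. If $d>2\Delta-2W$, the overlap is at most $4W<k$ and they do not meet.

Otherwise, choose an integer $c\in[v-\Delta+W,\,u+\Delta-W]$. User $u$ has $r_u-c$ neighbors above $c$, and all are neighbors of $v$. User $v$ has $c-\ell_v+1$ neighbors at or below $c$, and all are neighbors of $u$. So the overlap is exactly $r_u-\ell_v+1$. ∎

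**Ranks:** Order the users by $\ell_u$, breaking ties by $u$, and let $i_u$ be the rank of $u$. We normalize it so that, for all large $R$, exactly $i_u+R$ users $w>-R$ come no later than $u$. Define $j_u$ from $b_u$ in the same way. Both maps are bijections of $\mathbb Z$ that commute with the shift by $m$. Only users within distance $2W$ can be out of order, so
$$|i_u-u|\le2W,\qquad|j_u-u|\le2W .$$
The normalization gives, for all integers $i,j$,
$$\#\{w:i_w\le i,\ j_w\ge j\}-\#\{w:i_w>i,\ j_w<j\}=i-j+1.\tag{2}$$
The second set is empty when $i-j+1\ge4W$. For smaller $i-j+1$, the first set has at most $4W<k$ members, by monotonicity. Hence
$$\#\{w:i_w\le i,\ j_w\ge j\}\ge k\iff i-j+1\ge k.\tag{3}$$

**The Circle Map:** Define
$$F(x)=\max\{i_u:\ell_u\le x\},\qquad H(x)=\max\{j_u:b_u<x\}.$$
By (2), $h=F-H$. Let $\beta_j$ be the right endpoint of rank $j$, and put
$$g(j)=F(\beta_j)-k+1 .$$
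This map is nondecreasing and commutes with the shift by $m$. Since $H(\beta_j)\le j-1$ and $H(\beta_j+\frac12)\ge j$,
$$h(\beta_j+\tfrac12)-k+1\ \le\ g(j)-j\ \le\ h(\beta_j)-k.\tag{4}$$
Let $Q[j,j']=\{u:j_u\ge j,\ i_u\le j'+k-1\}$. Then $Q[j,j]$ has exactly $k$ members, and
$$[j+2W,\ j'+k-1-2W]\subseteq Q[j,j']\subseteq[j-2W,\ j'+k-1+2W].\tag{5}$$
For a nondecreasing map $f$ that commutes with the shift by $m$, let $\Gamma^\circ(f)$ be the union of the cliques $Q[j,f(j)]$. Write $g^T$ for the $T$-fold iterate of $g$.

**Lemma 2.** *Let $t\ge2$ and $T=2^{t-2}$.*

*(i) For the dynamics on $\mathbb Z$, we have $G_t\subseteq\Gamma^\circ(g^T)$. Equality holds if $g^{T'}(j)\ge j-k+1+4W$ for all $j$ and all $T'\le T$.*

*(ii) If $g(j)\ge j$, then $Q[j,g^T(j)]$ is a clique of $G_t$. This also holds on the ring, whatever the link lengths.*

*Proof.* (i) Let $\Gamma(f)$ link $u$ and $v$ when $i_v\le f(j_u)+k-1$ and $i_u\le f(j_v)+k-1$. The network $\Gamma^\circ(f)$ links them when
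$$\max(i_u,i_v)\le f(\min(j_u,j_v))+k-1 .$$
So $\Gamma^\circ(f)\subseteq\Gamma(f)$, with equality when all users have self-links. This is the case if $f(j)\ge j-k+1+4W$ for all $j$. Lemma 1 says that $G_2=\Gamma(g)=\Gamma^\circ(g)$.

The common neighbors of $u$ and $v$ in $\Gamma(f)$ are the users with $i_w\le i$ and $j_w\ge j$. Here $i=f(\min(j_u,j_v))+k-1$, and $j$ is the least integer with $f(j)+k-1\ge\max(i_u,i_v)$. By (3), there are at least $k$ of them if and only if $j\le f(\min(j_u,j_v))$, that is,
$$\max(i_u,i_v)\le f\big(f(\min(j_u,j_v))\big)+k-1 .$$
Thus *refining $\Gamma(f)$ gives exactly $\Gamma^\circ(f\circ f)$*. Induction and monotonicity prove (i).

(ii) The case $t=2$ is Lemma 1. For the inductive step let $j'=g^T(j)$ and $j''=g^T(j')$. Then $j\le j'\le j''$ and $g(j')\ge j'$. Since $|i_u-j_u|\le4W<k$, we have $Q[j,j'']=Q[j,j']\cup Q[j',j'']$. Both parts are cliques of $G_t$, and both contain $Q[j',j']$. This set has $k$ members, which are distinct modulo $m$ by (5). So the union is a clique of $G_{t+1}$. ∎

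*Proof of Theorem 2.* We have $T\ge m$.

(a) By (4), $g(j)\ge j+1$ for all $j$. By (5), the clique $Q[j,g^T(j)]$ covers the ring.

(b) By (4), $g(j)\le j-1$ for all $j$. By Lemma 2(i) and (5), links stay shorter than $m/4$, and every $Q[j,g^T(j)]$ is empty.

(c) Each component is an interval $J=[y,z]$ with integer ends. Put $j^-=H(y)+1$ and $j^+=F(z)-k+1$, so that $\mathcal C_J=Q[j^-,j^+]$.

From $h(y)\ge k$ we get $j^-\le F(y)-k+1\le j^+$, and also $g(j^-)\ge j^-$. From $h(z+\frac12)<k$ we get $j^+\le H(z+\frac12)$. Hence every $j\in[j^-,j^+]$ has $\beta_j\in J$, and so $g(j)\le j^+$.

If moreover $j<j^+$, then $g(j)>j$. Indeed, $g(j)=j^+$ when $\beta_j=z$, and otherwise (4) applies. So $j^+$ is a fixed point, and every orbit that starts in $[j^-,j^+]$ rises to it.

Conversely, suppose $g(j)\ge j$. By (4), $\beta_j$ lies in some component $J$, and then $j^-\le j\le g(j)\le j^+$. The fixed points of $g$ are therefore exactly the points $j^+$.

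We have $|j^+-z|\le3W$, so consecutive fixed points are at most $2D+6W$ apart. Orbits are monotone and cannot cross a fixed point. Hence $|g^{T'}(j)-j|\le2D+6W$ for all $j$ and $T'$.

By Lemma 2(i) and (5), no link is ever longer than $\Delta+2D+11W<m/4$, which justifies the lifting. By Lemma 2(ii), each $Q[j^+,j^+]$ is a clique in all rounds from the second on. By (5), these cliques contain every pair within distance $\Delta-2D-12W$. This proves the band property.

Finally, $g^T(j)$ is some fixed point $j^+$, and $j\ge j^-$ for the same component, whether the orbit rises or falls. So $Q[j,g^T(j)]\subseteq\mathcal C_J$, which bounds $G_t$ from above. Each $\mathcal C_J=Q[j^-,g^T(j^-)]$ is a clique by Lemma 2(ii), which gives equality. ∎

## VI. Analysis of the Noise

We now return to the random model, with $k$ as in Theorem 1 and $W=\lceil\sqrt\lambda\log^2n\rceil$.

The notation $\tilde O$ hides powers of $\log n$, and "w.o.p." means with probability $1-n^{-\omega(1)}$. Polynomially many such events hold together. By Markov's inequality, w.o.p. they also have conditional probability $1-n^{-\omega(1)}$ given any $\sigma$-field. A bar denotes centering, and $\Phi,\varphi$ are the standard normal distribution function and density.

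We use three standard facts about a sum of independent centered terms.

- **(Bernstein.)** If the terms are bounded by $b$ and the sum has variance at most $v$, then w.o.p. the sum is $O(\sqrt v\log n+b\log^2n)$.
- **(Berry–Esseen [13].)** Suppose the terms $\xi_i$ lie in dimension one or two and the sum has invertible covariance $\mathbf V$. Then the probability of any convex set differs from its Gaussian value by $O(\sum_i\mathbb E|\mathbf V^{-1/2}\xi_i|^3)$.
- **(Moderate deviations [14].)** If the terms are uniformly bounded, the variance is $v$, and $1\ll x\ll\sqrt v$, then the sum exceeds $x\sqrt v$ with probability $e^{-(1+o(1))x^2/2}$.

**Lemma 3.** *W.o.p., $G_1$ is a $(\Delta,W)$-band.*

*Proof.* For $u\ne v$, summing geometric series gives $\mathbb EK_{uv}=M(d(u,v))+O(1)$. The ring contributes only a correction $O(me^{-2n/\lambda})$. By Bernstein, $\overline{K_{uv}}=O(\sqrt\lambda\log n)$. The function $M$ is decreasing, and $|M(\Delta\pm W)-M(\Delta)|\ge\mu W/2$. Also, $K_{uu}=(1+o(1))C\lambda>k_1$. ∎

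Define
$$X_u=\mu^{-1}\sum_w\bar A_{uw}\,p_{u+\Delta,w},\qquad R_u=u+\Delta+X_u,$$
$$Y_v=\mu^{-1}\sum_w\bar A_{vw}\,p_{v-\Delta,w},\qquad L_v=v-Y_v .$$
All $X_u$ and $Y_v$ have the same law, with mean zero and variance $\sigma^2$. W.o.p. they are at most $W/4$ in absolute value. For a point $y$, let
$$U=\{u:|u+\Delta-y|\le W\},\qquad V=\{v:|v-y|\le W\}.$$
With $\Psi(z)=\mathbf 1\{z\ge0\}+\Phi(z/\kappa)$, put
$$Z(y)=\sum_{u\in U}\overline{\Psi(R_u-y)}+\sum_{v\in V}\overline{\Psi(y-L_v)}.\tag{6}$$
The terms are independent, since each depends on a different list. Terms more than $W/2$ from the center of their window are w.o.p. $n^{-\omega(1)}$, so we may enlarge or slightly shift the windows at no cost. Splitting $\Psi$ into its two parts writes $Z$ as four sums.

**Lemma 4.** *We have $\operatorname{Var}Z(y)=s^2+\tilde O(1)$. If $|y-y'|\le a$ with $1\le a\le\sqrt\lambda$, then w.o.p. each of the four sums changes by $\tilde O(\sqrt a)$ between $y$ and $y'$.*

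*Proof.* Both $\Psi$ and $\Psi^2$ are bounded and monotone. So Berry–Esseen lets us replace $X_u$ by $X\sim N(0,\sigma^2)$, at a cost $O(\lambda^{-1/2})$ per term. Comparing the sums with integrals gives
$$\operatorname{Var}Z(y)=2\int\operatorname{Var}\Psi(z+X)\,dz+\tilde O(1).$$
Write $\Psi(z)=\sum_{i=1}^2\Pr(z+\zeta_i\ge0)$, with $\zeta_1=0$ and $\zeta_2\sim N(0,\kappa^2)$, and let primes denote independent copies. Integrating the covariances of the indicators over $z$ gives
$$2\int\operatorname{Var}\Psi(z+X)\,dz=\sum_{i,j=1}^2\Big(\mathbb E|X-X'+\zeta_i-\zeta_j'|-\mathbb E|\zeta_i-\zeta_j'|\Big).$$
Since $\mathbb E|N(0,v)|=\sqrt{2v/\pi}$, this equals (1).

For the second claim, let $\psi$ be monotone with values in $[0,1]$. For every $x$,
$$\sum_{u\in\mathbb Z}|\psi(u+x-y)-\psi(u+x-y')|\le a+1 .$$
The $X_u$ are identically distributed, as are the $Y_v$, so each increment has variance at most $a+1$. Now apply Bernstein. ∎

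The next lemma is the main estimate. It is needed because $r_u-R_u$ is itself of order $\lambda^{1/4}$ and is correlated across users. This correlation is the source of the smooth part of $\Psi$.

**Lemma 5.** *W.o.p., for all $x\in\frac12\mathbb Z$,*
$$h(x)=2\Delta-k+Z(x+\Delta)+\tilde O(\lambda^{1/5}).$$

*Proof.* Define
$$\Sigma^+(y)=\sum_u\big(\mathbf 1\{r_u\ge y\}-\mathbf 1\{u+\Delta\ge y\}\big),\qquad \Sigma^-(y)=\sum_v\big(\mathbf 1\{\ell_v+\Delta\le y\}-\mathbf 1\{v\le y\}\big).$$
Summing $\mathbf 1\{\ell_u\le x\}+\mathbf 1\{b_u\ge x\}-1$ over $u$ gives
$$h(x)=2\Delta-k+\Sigma^+(x+k-1)+\Sigma^-(x+\Delta)+O(1).$$
We prove that, w.o.p.,
$$\Sigma^+(y)=\sum_{u\in U}\overline{\mathbf 1\{R_u\ge y\}}+\sum_{v\in V}\overline{\Phi\big((y-L_v)/\kappa\big)}+\tilde O(\lambda^{1/5}).\tag{7}$$
Reflecting the ring shows that $\Sigma^-(y)$ equals the other two sums in (6), with the same error. Since $k-\Delta=\tilde O(\lambda^{1/4})$, Lemma 4 then completes the proof.

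On the event of Lemma 3, only users $u\in U$ contribute to $\Sigma^+(y)$. Let $V^*=\{v:|v-y|\le2W\}$ and $\chi_{uv}=\mathbf 1\{K_{uv}\ge k_1\}$. For $u\in U$,
$$r_u=\min V^*-1+\sum_{v\in V^*}\chi_{uv}.$$
Below, $u\in U$ and $v\in V^*$, and estimates on random quantities hold w.o.p.

*Step 1: Expanding $r_u$.* Except at two values of $w$, we have $p_{vw}-p_{u+\Delta,w}=O(W/\lambda)\,e^{-2d(v,w)/\lambda}$. Also $M''=O(1/\lambda)$. Bernstein therefore gives the first of the following estimates, and the second is symmetric:
$$\sum_wA_{uw}p_{vw}=k_1+\mu(R_u-v)+\tilde O(1),\qquad \sum_wp_{uw}A_{vw}=k_1+\mu(u+\Delta-L_v)+\tilde O(1).\tag{8}$$
Given $S_u$, the overlap $K_{uv}$ is a sum of independent indicators. Its mean is the first sum in (8). Its variance is $\nu^2+\tilde O(\sqrt\lambda)$, where $\nu^2=\sum_wp_{0w}q_{\Delta w}=\Theta(\lambda)$. So, uniformly in $z$,
$$\Pr(K_{uv}\ge k_1+z\mid S_u)=\Phi\Big(\frac{\mu(R_u-v)-z}{\nu}\Big)+\tilde O(\lambda^{-1/2}).\tag{9}$$
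Take $z=0$ and sum over $v$. Since $R_u$ is at least $W/2$ from the ends of $V^*$,
$$r_u=R_u+\sum_{v\in V^*}\big(\chi_{uv}-\mathbb E[\chi_{uv}\mid S_u]\big)+\tilde O(1).\tag{10}$$

*Step 2: Setting aside a block.* Let $B$ consist of $\lceil\lambda^{4/5}\rceil$ consecutive users around $y-\Delta/2$. For $u\in U$ and $w\in B$, replace $A_{uw}$ by $p_{uw}$. Denote the resulting quantities by $K'_{uv}$, $\chi'_{uv}$, $X'_u$ and $R'_u$. On $B$ the probabilities are bounded away from $0$ and $1$, so $R_u-R'_u$ has standard deviation $\delta_u=\Theta(\lambda^{2/5})$.

We have $K_{uv}-K'_{uv}=\tilde O(\lambda^{2/5})$, so (9) gives $\Pr(\chi_{uv}\ne\chi'_{uv}\mid S_u)=\tilde O(\lambda^{-1/10})$. Put
$$\xi_u=\sum_{v\in V^*}\big(\chi'_{uv}-\mathbb E[\chi'_{uv}\mid S_u]\big).$$
This variable does not depend on $S_u\cap B$. Given $S_u$, the terms here and in (10) are independent over $v$. Bernstein gives $\xi_u=\tilde O(\lambda^{1/4})$ and
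$$|r_u-R_u-\xi_u|\le\epsilon$$
for a deterministic $\epsilon=\tilde O(\lambda^{1/5})$. Thus $\sum_{u\in U}(\mathbf 1\{r_u\ge y\}-\mathbf 1\{R_u\ge y\})$ lies between the two sums
$$\Xi_\pm=\sum_{u\in U}\big(\mathbf 1\{R_u+\xi_u\pm\epsilon\ge y\}-\mathbf 1\{R_u\ge y\}\big).$$

*Step 3: Linearizing.* Let $\mathcal G$ be generated by the lists $S_v$, $v\in V^*$. Given $\mathcal G$, the terms of $\Xi_\pm$ are independent. A nonzero term requires $|R_u-y|\le|\xi_u|+\epsilon$, which has conditional probability $\tilde O(\lambda^{-1/4})$. Hence
$$\Xi_\pm=\mathbb E[\Xi_\pm\mid\mathcal G]+\tilde O(\lambda^{1/8}).$$
To compute this mean, first average over $S_u\cap B$. Let $\omega_u=\delta_u^{-1}\varphi((R'_u-y)/\delta_u)$. By Berry–Esseen and Taylor's formula, the $u$th term becomes
$$\omega_u(\xi_u\pm\epsilon)+O\big(\lambda^{-2/5}+(\xi_u^2+\epsilon^2)/\delta_u^2\big).$$
The conditional mean of the error is $\tilde O(\lambda^{-3/10})$, and the sum of these over $U$ is $\tilde O(\lambda^{1/5})$.

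The function $\omega_u$ is a mixture of indicators of intervals for $R'_u$, with total weight $O(1/\delta_u)$. So Berry–Esseen gives $\mathbb E\omega_u=O(\lambda^{-1/2})$, and $\epsilon\sum_u\mathbb E\omega_u=\tilde O(\lambda^{1/5})$. Expanding $\xi_u$ now yields
$$\Xi_\pm=\sum_{v\in V^*}\overline{\psi_v}+\tilde O(\lambda^{1/5}),\qquad\psi_v=\sum_{u\in U}\mathbb E[\omega_u\chi'_{uv}\mid S_v].\tag{11}$$
Note that always $0\le\psi_v\le\sum_u\mathbb E\omega_u=\tilde O(1)$.

*Step 4: Identifying $\psi_v$.* Condition on $S_v$, and let
$$\zeta=\mu^{-1}\sum_{w\notin B}\bar A_{uw}(A_{vw}-p_{u+\Delta,w}).$$
By (8), $\chi'_{uv}=\mathbf 1\{X'_u+\zeta\ge c\}$, where $c=L_v-u-\Delta+\tilde O(1)$ is determined by $S_v$.

The pair $(X'_u,\zeta)$ is a sum of independent bounded centered vectors, with total third moment $O(\lambda)$. Its conditional covariance is $\operatorname{diag}(\sigma^2,\kappa^2)+O(\lambda^{4/5})$. To see this, note that deleting $B$ changes each entry by $O(\lambda^{4/5})$, while the shift from $u+\Delta$ to $v$ and the randomness of $S_v$ change it by $\tilde O(\sqrt\lambda)$.

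Use the mixture representation of $\omega_u$ and the two-dimensional Berry–Esseen bound. We may then replace the pair by a Gaussian with the same covariance, at a cost $O(\lambda^{-1/2}/\delta_u)$. Let $\phi$ be its density, and let $\Upsilon(x)=\int_{c-x}^\infty\phi(x,z)\,dz$. The Gaussian value of $\mathbb E[\omega_u\chi'_{uv}\mid S_v]$ is the average of $\Upsilon$ under $N(y-u-\Delta,\delta_u^2)$.

Rescale lengths by $\sqrt\lambda$. The covariance then stays in a compact set of positive definite matrices, so $\sqrt\lambda\,\Upsilon$ is uniformly Lipschitz in $x$, $c$ and the covariance. As $\delta_u/\sqrt\lambda=O(\lambda^{-1/10})$, we obtain
$$\mathbb E[\omega_u\chi'_{uv}\mid S_v]=\frac1\sigma\varphi\Big(\frac{y-u-\Delta}{\sigma}\Big)\Phi\Big(\frac{y-L_v}{\kappa}\Big)+O(\lambda^{-3/5}).$$
Summing over $u$ gives $\psi_v=\Phi((y-L_v)/\kappa)+\tilde O(\lambda^{-1/10})$. The errors are independent over $v$ and always $\tilde O(1)$. By Bernstein, their centered sum is $\tilde O(\lambda^{3/20})$.

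Finally, $\sum_{u\in U}(\Pr(R_u\ge y)-\mathbf 1\{u+\Delta\ge y\})=O(1)$, because the $X_u$ have a common law with mean zero and are w.o.p. at most $W/4$. Together with (11), this proves (7). ∎

The depth is constant between consecutive integers, so Lemma 5 controls it everywhere. Put
$$\hat h(x)=\frac{h(x)-2\Delta+k}{s\sqrt{\log\lambda}},\qquad\Lambda_a=\lambda^{(1+a^2)/2}.$$

**Lemma 6.** *Fix $a\ge0$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for large $n$.*

*(i) If $a>0$, then on any given arc of length $D\ge\sqrt\lambda$, we have $\Pr(\max|\hat h|\ge a-c)\le\lambda^\eta D/\Lambda_a$.*

*(ii) If $\Lambda_a\lambda^\eta\le m$, then w.o.p. every arc of length $\Lambda_a\lambda^\eta$ contains a point with $\hat h>a+c$ and a point with $\hat h<-a-c$.*

*Proof.* By Lemma 4 and moderate deviations, for each fixed $a'>0$ and each sign,
$$\Pr\big(\pm Z(y)\ge a's\sqrt{\log\lambda}\big)=\lambda^{-a'^2/2+o(1)}.\tag{12}$$
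The error in Lemma 5 is $o(s)$.

(i) Take a grid of spacing $\lceil\lambda^{(1-\eta)/2}\rceil$. By Lemma 4, w.o.p. $Z$ varies by $o(s)$ between grid points. Apply (12) with $a'=a-2c$ at the $O(D\lambda^{(\eta-1)/2})$ grid points, and take $c$ small.

(ii) Take points in the arc that are $3W$ apart. The variable $Z(y)$ uses only the lists of users within $W$ of $y$ or of $y-\Delta$. So each point shares lists with at most four others, and we can select $\lambda^{a^2/2+\eta-o(1)}$ points with mutually independent values. Apply (12) with $a'=a+2c$. For small $c$, a given sign is missed with probability at most $\exp(-\lambda^{\eta/2})$. A union bound over arcs finishes the proof. ∎

## VII. Proofs of the Phase Diagram and the Collapse Time

By Lemma 3, Theorem 2 applies w.o.p. Moreover, $h(x)\ge k$ is equivalent to $\hat h(x)\ge\theta_n$, where $\theta_n\to\theta$.

*Proof of Theorem 1.* Suppose first that $|\theta|>\theta_*$. Then $\Lambda/m$ grows as a power of $n$. Lemma 6(i), applied to the whole ring with $a=|\theta|$, shows that $h\ge k$ everywhere if $\theta<0$, and $h<k$ everywhere if $\theta>0$. Parts 1 and 5 follow from Theorem 2(a) and (b).

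Now let $|\theta|<\theta_*$. By Lemma 6(ii), Theorem 2(c) applies w.o.p. with $D=\Lambda\lambda^{\eta/2}=o(m)$. Every component $J$ has length at most $D$, and $\#\mathcal C_J=|J|+\Delta+O(W)$.

If $\theta\neq0$, let $D'=\Lambda\lambda^{-\eta/2}$, which is much larger than $W$ for small $\eta$. By Lemma 6(i), with probability tending to one, the arcs of length $D'$ centered at $u$ and at $u-\Delta$ lie inside $\{h\ge k\}$ if $\theta<0$, and outside it if $\theta>0$.

*Part 3.* The band property follows from Theorem 2(c). The ends of $I_u$ are within $O(W)$ of $u-\Delta$ and $u$. If $\theta<0$, the components containing the two arcs link $u$ to all users within $\Delta+D'/2-O(W)$. If $\theta>0$, every component that meets $I_u$ lies between the two arcs, so $u$ has no neighbor beyond $\Delta-D'/2+O(W)$. In both cases $|\#N_u^\infty-2\Delta|\ge D'-O(W)$.

*Part 2.* Here $D'\gg\lambda$, so $I_u$ lies inside a single component $J$, and $D'\le|J|\le D$. Thus $N_u^\infty=\mathcal C_J$.

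*Part 4.* Lemma 6(ii) with $a=0$ shows that all components have length $o(\lambda)$. So each clique has $(1+o(1))\Delta$ members. A user is covered only if $h\ge k$ somewhere within distance $2\Delta$ of it. By Lemma 6(i), this has probability $O(\lambda^{1+\eta/2}/\Lambda)=o(1)$. Markov's inequality gives the upper bound on the covered fraction.

For the lower bound, each arc of length $D$ contains a point that lies in at least $k$ of the arcs $I_v$. The corresponding users are covered, and they lie within $2\Delta$ of that point. Counting over alternate arcs gives a covered fraction $\Omega(\lambda/D)$. ∎

*Proof of Theorem 3.* Lemma 5, Bernstein and (4) show that w.o.p. $|g(j)-j|=\tilde O(\lambda^{1/4})$ for all $j$. For $T\le\lambda^{3/4-\eta}$, the iterate $g^T$ therefore moves every point by $o(\Delta)$. Lemma 2(i) then holds with equality, and (5) shows that $G_t$ is a $(\Delta,o(\Delta))$-band.

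For the second claim, apply Lemma 6(i) with $a=|\theta|$ to the arc of length $10\Delta$ centered at $u$. Recall that $\beta_j=j+O(W)$. By (4), with probability tending to one, $g$ moves each point within $4\Delta$ of $u$ by at least $\lambda^{1/4}$. The movement is upward if $\theta<0$ and downward if $\theta>0$. Orbits are monotone, so $|g^T(j_u)-j_u|\ge3\Delta$ for all $T\ge\lambda^{3/4+\eta}/4$.

If $\theta<0$, Lemma 2(ii) places $u$ in the clique $Q[j_u,g^T(j_u)]$, which has at least $3\Delta$ members.

If $\theta>0$, then $i_u>g^T(j_u)+k-1$, so $u$ is isolated by Lemma 2(i). The lifting is valid here because $G_t$ is contained in the network obtained with threshold $\Delta$, which is a band in every round by part 3 of Theorem 1. ∎
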